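\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\cX{\mathcal X}
\def\cN{\mathcal N}
\def\cH{\mathcal H}
\def\one{\mathbf 1}
\def\PML{P_{\mathrm{ML}}}

\begin{document}

\title{Metrics, Channels and Error Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  On many channels there is no metric for which nearest neighbor
  decoding is maximum likelihood decoding. We ask how much reliability
  is then lost by using a metric. Consider a finite memoryless channel
  with positive transition probabilities, on which each received
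  symbol is its own unique most likely source. We give a metric on
  words of length $n$ under which every code with average maximum
  likelihood error probability at most $e^{-\lambda}$ has error
  probability at most
  $\exp(-\lambda+O((\lambda+\log n)^{3/2}/\sqrt n))$. If the channel
  matrix is also nonsingular and not reversible, and $\lambda$ is at
  most a small multiple of $n$, we prove that this loss is optimal
  among all metrics, up to a constant factor and an $O(\log n)$ term.
  On these channels the best metric therefore lowers a small error
  exponent $E$ by $\Theta(E^{3/2})$ for the worst code. The upper bound
  extends to a class of channels with memory.
\end{abstract}

\section{Introduction}

Codes are built and decoded with the help of a distance, but they are
judged by their probability of error. On the binary symmetric channel
the two points of view agree, because nearest neighbor (NN) decoding
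for the Hamming metric is maximum likelihood (ML) decoding. A metric
and a channel that agree in this way on every code are said to be
\emph{matched}.

The notion is due to Massey \cite{Massey}. Chiang and Wolf
\cite{ChiangWolf} found the channels matched to the Lee metric, and
S\'eguin \cite{Seguin} treated additive metrics in general. Firer and
Walker \cite{FW} dropped additivity. They showed that the triangle
inequality can always be arranged, so that the difficulty lies in the
symmetry of a metric. They also constructed a matched metric for the
$Z$-channel, and gave a channel on three symbols that has none. Their
conjecture that binary asymmetric channels have matched metrics was
proved by Qureshi \cite{Qureshi}, after Poplawski \cite{Poplawski} had
proved a weaker form. D'Oliveira and Firer gave an algorithm that
decides whether a matched metric exists \cite{DF1}, and they measured
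how often the decoders of two channels disagree \cite{DF2}.

These results are about individual decisions. The known obstructions
show that some received word is decoded differently by the two rules,
but that word may be too unlikely to matter. For the user of a code
the question is a different one: \emph{if a code is reliable under ML
decoding, how reliable is it under NN decoding?} As in the definition
of a matched pair, the metric is to be fixed first, and it must then
serve every code.

We answer this question for memoryless channels that have positive
transition probabilities, are reasonable in the sense of \cite{FW},
and have a nonsingular matrix. If such a channel is reversible as a
Markov chain, it is easy to write down a matched metric. If it is not,
let $\cN_n(\epsilon)$ be the smallest average NN error probability
that a single metric can guarantee for all codes of length $n$ with
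average ML error probability at most $\epsilon=e^{-\lambda}$. We prove
that, for large $n$ and $0\le\lambda\le cn$,
\begin{equation}\label{law}
c\,\frac{\lambda^{3/2}}{\sqrt n}-K\log n\ \le\
\log\frac{\cN_n(\epsilon)}{\epsilon}\ \le\
K\,\frac{(\lambda+\log n)^{3/2}}{\sqrt n},
\end{equation}
where $c,K>0$ depend only on the channel. The upper bound comes from
an explicit metric, and it does not need nonsingularity.

Thus, on these channels, symmetry costs only a factor $1+o(1)$ in
error probability as long as $\lambda=o(n^{1/3})$, and the power $1/3$
cannot be raised. When $\lambda=nE$ with $E$ small, the loss in the
error exponent is of order exactly $E^{3/2}$. In particular, every
metric is exponentially worse than ML decoding on some code of
positive rate.

Our question differs from those of universal decoding. There, one rule
is shown to compete with ML decoding on average over a random ensemble
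of codes, or on typical or suitably selected members of the ensemble;
see \cite{CK,FL,Merhav,TM,EF}. Here the code is the worst one for the
metric. In the theory of mismatched decoding, on the other hand, the
code is chosen to suit the decoder. In both subjects a ``decoding
metric'' need not be symmetric. We do borrow from universal decoding
the idea of merging two decoders \cite{FL}, which we apply to a channel
and its time reversal.

In Section~\ref{defs} we set up the problem, define our metric, and
show by example that positivity cannot simply be dropped. We prove the
upper bound of (\ref{law}) in Section~\ref{upper} and the lower bound
in Section~\ref{lower}. In Section~\ref{memory} we extend the upper
bound to a class of Markov-modulated channels and mention what remains
open.

\section{Nearly matched metrics and channels}\label{defs}

Throughout, $\cX$ is an alphabet of $q\ge2$ letters and logarithms are
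natural. A \emph{channel} on $\cX$ is a stochastic matrix $W$ with
\[
W(b|a)=\Pr(b\text{ received}\,|\,a\text{ sent}).
\]
Distributions are row vectors, so that $(vW)(b)=\sum_a v(a)W(b|a)$.
Until Section~\ref{memory} the channel is used without memory, and for
$x,y\in\cX^n$ we write $W(y|x)=\prod_jW(y_j|x_j)$.

We call $W$ \emph{positive} if its smallest entry, which we denote by
$w$, is positive. Following \cite{FW}, we call $W$ \emph{reasonable}
if $W(a|a)>W(a|b)$ whenever $a\ne b$. This condition is necessary for
a matched metric to exist, and it passes from letters to words.

A positive channel has a unique distribution $\pi$ with $\pi W=\pi$,
and $\pi$ is positive. We write $\pi(x)=\prod_j\pi(x_j)$. The
\emph{reversal} of $W$ is the channel
\[
W^*(b|a)=\frac{\pi(b)W(a|b)}{\pi(a)},
\]
and $W$ is \emph{reversible} if $W^*=W$.

A \emph{code} is a nonempty set $C\subseteq\cX^n$ of equally likely
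words. We write $\PML(C)$ for its average error probability under ML
decoding. We write $P_d(C)$ for its average error probability under NN
decoding for a metric $d$, with ties broken uniformly at random.

\begin{definition}
For $0<\epsilon\le1$ we set
\[
\cN_n(\epsilon)=\min_d\ \max\{P_d(C)\,:\,C\subseteq\cX^n,\
\PML(C)\le\epsilon\},
\]
where $d$ ranges over all metrics on $\cX^n$.
\end{definition}

The metrics here need not be additive, and they may depend on $W$, $n$
and $\epsilon$. Nothing is assumed about the rate, the minimum
distance or the structure of the codes. If there is a matched metric,
then $\cN_n(\epsilon)\le\epsilon$.

We now define our metric. Let $W$ be positive and reasonable. If $W$
is reversible, put $G=\cX^n$. If it is not, fix a letter $o$ with
$W^*(\cdot|o)\ne W(\cdot|o)$, and let $G$ be the set of words in which
$o$ occurs at least $wn/2$ times. For $a\neq o$ we have
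$W^*(o|o)=W(o|o)>W(o|a)$, so in the second case
\begin{equation}\label{sep}
W^*(\cdot|o)\ne W(\cdot|a)\qquad\text{for every }a\in\cX.
\end{equation}

\begin{definition}\label{metric}
Let $s(x,y)=W(y|x)/\pi(y)$ if $y\in G$, and $s(x,y)=0$ otherwise. Set
$d_n(x,x)=0$ and, for $x\ne y$,
\[
d_n(x,y)=1+\frac1{1+\max\{s(x,y),\,s(y,x)\}}.
\]
\end{definition}

This function is symmetric and its nonzero values lie in $[1,2]$, so
it is a metric; this is the squeezing device of \cite{FW}. The next
proposition describes how it can depart from ML decoding. Given a code
$C$, we call $x'$ a \emph{rival of $x$ at $y$} if
\[
x'\in C\cap G\quad\text{and}\quad W^*(y|x')\ge W(y|x).
\]

\begin{proposition}\label{rival}
Let $W$ be positive and reasonable. If $W$ is reversible, then $d_n$
is matched to it. In general, let $y\in G$, let $x$ be a most likely
codeword for $y$, and let $x'$ be a $d_n$-nearest codeword to $y$ that
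is not a most likely one. Then $x'$ is a rival of $x$ at $y$.
\end{proposition}

\begin{proof}
If $y\in C$, then $y$ is both the unique nearest and the unique most
likely codeword. So let $y\notin C$. In the reversible case $s$ is
symmetric, and $d_n(x,y)$ is a strictly decreasing function of
$W(y|x)$ for $x\ne y$. This proves the first claim. For the second,
\[
s(x',y)<s(x,y)\le\max\{s(x',y),s(y,x')\},
\]
so $s(y,x')\ge s(x,y)>0$. Hence $x'\in G$ and
\[
\frac{W^*(y|x')}{\pi(y)}=\frac{W(x'|y)}{\pi(x')}\ge
\frac{W(y|x)}{\pi(y)}.\qedhere
\]
\end{proof}

Every positive binary channel is reversible, so the first claim gives
a formula for a metric whose existence was proved in \cite{Qureshi}.
For $q\ge3$, almost every positive reasonable channel is nonsingular
and not reversible. The three-symbol example of \cite{FW}, a circulant
matrix with three distinct positive entries, is of this kind.

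Without positivity, no bound like (\ref{law}) holds in general.

\begin{example}[\textbf{Zero-error codes that defeat every metric}]
\label{zeros}
Let $\cX=\Z_9$, and let the channel add noise equal to $0,1,2$ with
probabilities $\frac12,\frac14,\frac14$. This channel is reasonable,
and every coset of $(3\Z_9)^n$ is a code with $\PML=0$.

Let $d$ be any metric. Let $z$ be a random noise word, conditioned to
be nonzero, and obtain $z'$ from $z$ by exchanging $1$ and $2$. Start
from a uniformly random word $v_0$ and add $z,z',z,z',\dots$ in turn,
obtaining $v_1,v_2,\dots$. Since $z+z'\in\{0,3\}^n$, we have
$v_{i+6}=v_i$, and $v_2$ is a second word in the coset of $v_0$. The
distances $d(v_i,v_{i+1})$ cannot increase strictly all the way around
the cycle, and the six triples $(v_i,v_{i+1},v_{i+2})$ have the same
distribution. So $d(v_2,v_1)\le d(v_0,v_1)$ with probability at least
$\frac16$. It follows that some coset $C$ has
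$P_d(C)\ge(1-2^{-n})/12$.
\end{example}

\section{A nearly matched metric for positive channels}\label{upper}

This section is devoted to the upper bound.

\begin{theorem}\label{upper-thm}
Let $W$ be positive and reasonable. There is a constant $K=K(W)$ such
that, for all $n\ge2$ and $\lambda\ge0$, every code $C\subseteq\cX^n$
with $\PML(C)\le e^{-\lambda}$ satisfies
\[
P_{d_n}(C)\le\exp\Big(-\lambda+K\,\frac{(\lambda+\log n)^{3/2}}{\sqrt
n}\Big).
\]
\end{theorem}

By Proposition~\ref{rival} we may assume that $W$ is not reversible.
The idea is that a codeword with a rival is, with high probability,
only barely decodable: erasing a few random coordinates is enough to
lose it. On the other hand, a few random erasures have little effect
on the error probability of any code. Probing a code with erasures is
familiar from the study of EXIT functions (see, e.g., \cite{KKMPSU}).

Fix a code $C$. Let $X$ be uniform on $C$ and let $Y$ be the received
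word. Fix $0\le\kappa\le1$. Independently of $(X,Y)$, put each
coordinate into a set $R$ with probability $\kappa$, independently of
the others. Let $S$ be the complement of $R$, and let $Y_S$ be the
restriction of $Y$ to $S$. We need three lemmas, of which the first is
the main one.

\begin{lemma}\label{erase}
There is a constant $c_1=c_1(W)>0$ with the following property. If
$\Psi\subseteq C$ is a list determined by $(R,Y_S)$, of size at most
$N$ with $N\ge1$, then
\[
\Pr(X\in\Psi\text{ and $X$ has a rival at }Y)\le2Ne^{-c_1\kappa n}.
\]
\end{lemma}

\begin{proof}
For words $x,x',y$ put
\[
L_j=\log\frac{W^*(y_j|x'_j)}{W(y_j|x_j)},\qquad
h_j=-\log\sum_b\sqrt{W(b|x_j)W^*(b|x'_j)}\ \ge0 .
\]
With $x=X$ and $y=Y$, consider the random variable
\[
Z=\one[X\in\Psi]\sum_{x'\in C}\exp\Big(\sum_{j\in S}L_j+
\sum_{j\in R}\big(\tfrac12L_j+h_j\big)\Big).
\]
Given $R$, $X$ and $Y_S$, the factors $\exp(\frac12L_j+h_j)$ with
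$j\in R$ are independent and have mean $1$. Therefore
\begin{equation}\label{EZ}
\E[Z\,|\,R]=\frac1{|C|}\sum_{x'\in C}\sum_{y_S}W^*(y_S|x'_S)\,
|\Psi(R,y_S)|\le N .
\end{equation}

Now condition on values $X=x$, $Y=y$ for which there is a rival, and
fix one rival $x'$. Put $L=\sum_jL_j$ and $g_j=h_j-\frac12L_j$. Since
$x'\in G$, (\ref{sep}) gives $\sum_jh_j\ge\gamma n$ for a constant
$\gamma>0$. So, for a constant $A\ge\gamma$,
\begin{equation}\label{drift}
Z\ge\one[x\in\Psi]\exp\Big(L+\sum_{j\in R}g_j\Big),\quad L\ge0,\quad
\sum_jg_j\ge\gamma n-\frac L2,\quad|g_j|\le A.
\end{equation}
Only $R$ is random here. Let $t=\gamma/(4A^2)$. Since
$e^v\le1+v+v^2$ for $|v|\le1$,
\begin{align*}
\E\exp\Big(-tL-t\sum_{j\in R}g_j\Big)
&=e^{-tL}\prod_j\big(1+\kappa(e^{-tg_j}-1)\big)\\
&\le\exp\Big(-tL-\kappa t\sum_jg_j+\kappa t^2A^2n\Big)
\le e^{-3\kappa t\gamma n/4}.
\end{align*}
By Markov's inequality, $L+\sum_{j\in R}g_j\ge\kappa\gamma n/2$ except
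with probability at most $e^{-\kappa t\gamma n/4}$. Outside this
exception, the event in the lemma forces $Z\ge e^{\kappa\gamma n/2}$.
By (\ref{EZ}), that has probability at most $Ne^{-\kappa\gamma n/2}$.
We may thus take $c_1=\min\{\gamma/2,\,t\gamma/4\}$.
\end{proof}

Let $\widetilde Y$ be the word obtained from $Y$ by writing the letter
$o$ in every coordinate of $R$. It is determined by $(R,Y_S)$. The
next lemma is a standard change of measure.

\begin{lemma}\label{change}
If $f:C\times\cX^n\to[0,1]$ and $\E f(X,Y)=e^{-t}$, then
\[
\E f(X,\widetilde Y)\le\exp\big(-t+\kappa\sqrt{nt}/w\big).
\]
\end{lemma}

\begin{proof}
We may assume $\kappa>0$. The law of $(X,\widetilde Y)$ has density
$\rho=\prod_j(1+\kappa\xi_j)$ with respect to the law of $(X,Y)$,
where $\xi_j=\one[Y_j=o]/W(o|X_j)-1$. Given $X$, the $\xi_j$ are
independent, have mean $0$, and lie in an interval of length $1/w$.
Put $\alpha=\kappa\sqrt{n/8}/w$. For $p>1$, Hoeffding's lemma
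\cite{Hoeffding} gives
\[
\E\rho^p\le\E\exp\Big(p\kappa\sum_j\xi_j\Big)\le e^{p^2\alpha^2}.
\]
By H\"older's inequality, $\E[f\rho]\le\exp(-t+t/p+p\alpha^2)$. If
$\sqrt t>\alpha$, the choice $p=\sqrt t/\alpha$ gives the bound
$\exp(-t+2\alpha\sqrt t)$, which suffices. If $\sqrt t\le\alpha$, the
same bound holds because it is at least $1$.
\end{proof}

The third lemma provides a list, computed from $(R,Y_S)$, that almost
always contains $X$ when $X$ is decoded correctly from $Y$.

\begin{lemma}\label{list}
Let $0<\theta\le\frac12$ and $v=\kappa\sqrt{2n\log(1/\theta)}/w$.
There is a list $\Psi$ of size at most $1/\theta$, determined by
$(R,Y_S)$, such that every decoder $\varphi:\cX^n\to C$ satisfies
\[
\Pr(\varphi(Y)=X\text{ and }X\notin\Psi)\le
\theta+(\PML(C)+\theta)(e^v-1).
\]
\end{lemma}

\begin{proof}
Let $p_x=\Pr(X=x\,|\,Y)$ and
$\bar p_x=\Pr(X=x\,|\,R,Y_S)=\E[p_x\,|\,R,Y_S]$. Take
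$\Psi=\{x:\bar p_x>\theta\}$, and put
\[
\Phi=\E\sum_x\min\{p_x,\theta\},\qquad
\bar\Phi=\E\sum_x\min\{\bar p_x,\theta\}.
\]
Since $\min\{p,\theta\}=p-(p-\theta)^+$, we have
\[
\bar\Phi-\Phi=\sum_x\E\Big[\E\big[(p_x-\theta)^+\,\big|\,R,Y_S\big]
-(\bar p_x-\theta)^+\Big].
\]
The quantity inside the outer expectation is nonnegative by Jensen's
inequality. Keeping only the outcomes with $x\notin\Psi$, we get
\begin{align*}
\Pr(\varphi(Y)=X\notin\Psi)
&=\E\big[p_{\varphi(Y)}\one[\varphi(Y)\notin\Psi]\big]\\
&\le\theta+\sum_x\E\big[(p_x-\theta)^+\one[x\notin\Psi]\big]
\le\theta+\bar\Phi-\Phi .
\end{align*}

It remains to compare $\bar\Phi$ with $\Phi$. Note that
$\theta\le\Phi\le\PML(C)+\theta$. Let $\Psi_0(Y)=\{x:p_x>\theta\}$ and
\[
f(x,y)=\tfrac12\big(\one[x\notin\Psi_0(y)]+\theta|\Psi_0(y)|\big)
\in[0,1].
\]
Then $\E f(X,Y)=\Phi/2\ge\theta^2$, while
\[
2\,\E f(X,\widetilde Y)=\E\Big[\sum_{x\notin\Psi_0(\widetilde Y)}\bar
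p_x+\sum_{x\in\Psi_0(\widetilde Y)}\theta\Big]\ge\bar\Phi .
\]
Lemma~\ref{change} now gives $\bar\Phi\le\Phi e^v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper-thm}]
Put $\epsilon=e^{-\lambda}$, $\theta=\epsilon/n$ and
$\Lambda=\lambda+\log n=\log(1/\theta)$. Let
$K_1=\max\{2/c_1,\,2/w^2\}$ and $\kappa=K_1\Lambda/n$. If $\kappa>1$,
the asserted bound is at least $1$ as soon as $K\ge\sqrt{K_1}$. So
assume $\kappa\le1$.

Random tie-breaking is a mixture of deterministic NN decoders, so it
is enough to treat one such decoder $\varphi$. Let $\varphi_0$ be an
ML decoder that agrees with $\varphi$ wherever $\varphi$ returns a
most likely codeword. Let $\Psi$ be the list of Lemma~\ref{list}. By
Proposition~\ref{rival}, if $\varphi(Y)\ne X$ then one of the
following events occurs.
\begin{enumerate}
\item $\varphi_0(Y)\ne X$. This has probability at most $\epsilon$.
\item $Y\notin G$. By Hoeffding's inequality, this has probability at
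  most $e^{-w^2n/2}\le\theta$, because $n\ge K_1\Lambda$.
\item $X\in\Psi$ and $X$ has a rival at $Y$. By Lemma~\ref{erase},
  this has probability at most $2\theta^{-1}e^{-2\Lambda}=2\theta$.
\item $\varphi_0(Y)=X\notin\Psi$. By Lemma~\ref{list}, this has
  probability at most $\theta+2\epsilon(e^v-1)$, where
  $v=\sqrt2K_1\Lambda^{3/2}/(w\sqrt n)$.
\end{enumerate}
Adding these, and using $2e^v-1\le e^{2v}$, we obtain
\[
P_{d_n}(C)\le\epsilon\,(2e^v-1+4/n)\le\epsilon\,e^{2v+4/n}.
\]
Since $\Lambda\ge\log2$, the theorem follows.
\end{proof}

Taking $e^{-\lambda}=\PML(C)$, we see that if $\lambda_n=o(n^{1/3})$,
then $P_{d_n}(C)/\PML(C)\to1$ uniformly over all codes with
$\PML(C)\ge e^{-\lambda_n}$.

\section{Irreversible channels}\label{lower}

We now show that the loss in Theorem~\ref{upper-thm} is forced by
symmetry alone.

\begin{theorem}\label{lower-thm}
Let $W$ be positive, reasonable, nonsingular and not reversible. There
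are constants $c,K,n_0>0$, depending only on $W$, with the following
property. For every $n\ge n_0$, every $0\le\lambda\le cn$ and every
metric $d$ on $\cX^n$, there is a code $C$ with $|C|\ge e^{cn}$,
\[
\PML(C)\le e^{-\lambda}\qquad\text{and}\qquad
P_d(C)\ge\exp\Big(-\lambda+c\,\frac{\lambda^{3/2}}{\sqrt n}-K\log
n\Big).
\]
\end{theorem}

The code will have a small part $C_1$ and a large part $C_2$. The
words of $C_2$ are easy to decode on $W$, but through the reversal
$W^*$ they cover the outputs of $C_1$. A metric cannot ignore this
covering, as our first lemma shows. It is an averaged form of the
decision chain obstruction of \cite{FW}. Recall that the \emph{type}
of a tuple of words is their joint empirical distribution.

\begin{lemma}\label{cycle}
Let $x,y,z\in\cX^n$ be such that $(x,y)$ and $(y,z)$ have the same
type. Let $(X,Y,X')$ be uniform among the triples with the type of
$(x,y,z)$. Then every metric $d$ satisfies
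\[
\Pr\big(d(X',Y)\le d(X,Y)\big)\ge1/(q^2)!\,.
\]
\end{lemma}

\begin{proof}
Regard coordinate $j$ as a directed edge from $(x_j,y_j)$ to
$(y_j,z_j)$ in a multigraph on $\cX^2$. In-degrees equal out-degrees,
so the edges split into directed cycles of length at most $q^2$. Let
$\sigma$ send each edge to the next one on its cycle. Then
$x\circ\sigma=y$ and $y\circ\sigma=z$, and $\sigma^m$ is the identity
for $m=(q^2)!$.

Let $\Pi$ be a uniformly random permutation of the coordinates, and
put $v_i=x\circ\sigma^i\circ\Pi$. Each triple $(v_i,v_{i+1},v_{i+2})$
is distributed as $(X,Y,X')$. Since $v_{i+m}=v_i$, there is always an
$i$ with $0\le i<m$ and $d(v_{i+1},v_{i+2})\le d(v_i,v_{i+1})$. The
lemma follows from the symmetry of $d$.
\end{proof}

Next we find inputs on which $W$ carries more information than $W^*$.
We write $I(\nu,V)$ for the mutual information across a channel $V$
with input distribution $\nu$, and $D(\cdot\|\cdot)$ for relative
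entropy. For the rest of this section's lemmas, $W$ is as in
Theorem~\ref{lower-thm}.

\begin{lemma}\label{clouds}
There are weights $p_1,p_2>0$ with sum $1$, and positive distributions
$\mu_u,\nu_u$ on $\cX$ for $u=1,2$, such that
$\sum_up_u\mu_u=\sum_up_u\nu_u=\pi$, such that $\mu_uW=\nu_uW^*$ for
both $u$, and such that
\begin{equation}\label{gap}
\sum_up_uI(\nu_u,W)>\sum_up_uI(\nu_u,W^*)=\sum_up_uI(\mu_u,W)=:I_0>0.
\end{equation}
Moreover $\mu_uW\ne\nu_uW$ for some $u$.
\end{lemma}

\begin{proof}
Let $\cH\subset\R^\cX$ be the space of vectors with sum $0$, and let
$F(\eta)=D(\pi+\eta\|\pi)$ for $\eta\in\cH$ near $0$. We claim that
there are arbitrarily small $\delta\in\cH$ with
\begin{equation}\label{claim}
F(\delta W^*)>F(\delta W).
\end{equation}
Suppose not, and put $O=W^{-1}W^*$. Then $F(\eta O)\le F(\eta)$ for
all small $\eta\in\cH$. The matrix $O$ fixes $\pi$ and preserves
$\cH$. Its determinant is $1$, because $W^*$ is similar to the
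transpose of $W$. So $O$ preserves volume on $\cH$. For small $t>0$ it
maps the compact convex body $\{F\le t\}$ into itself, and hence onto
itself. Thus $F(\eta O)=F(\eta)$ near $0$. Now
\[
F(\eta)=\sum_{k\ge2}\frac{(-1)^k}{k(k-1)}\sum_a\pi(a)
\Big(\frac{\eta(a)}{\pi(a)}\Big)^k .
\]
Comparing terms of equal degree, we find that for every $\eta\in\cH$
the functions $\eta/\pi$ and $(\eta O)/\pi$ have the same moments
under $\pi$. So they have the same distribution under $\pi$.

When $\eta/\pi$ takes $q$ distinct values, this means that
$\eta O=\eta\circ\sigma$ for a permutation $\sigma$ of $\cX$ with
$\pi\circ\sigma=\pi$. Such $\eta$ are dense in $\cH$, and $\cH$ is not
a finite union of proper subspaces. So a single $\sigma$ works on all
of $\cH$, and hence on $\R^\cX=\cH\oplus\R\pi$. From $W^*=WO$ we get
\[
W(a|a)=W^*(a|a)=W(\sigma a|a)\le W(\sigma a|\sigma a),
\]
with strict inequality if $\sigma a\ne a$. Summing over $a$ shows that
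$\sigma$ is the identity. Then $W^*=W$, a contradiction. This proves
the claim.

Take a small $\delta$ satisfying (\ref{claim}), and then a small
$p>0$. Put
\[
p_1=p,\quad\nu_1=\pi+\delta,\quad\nu_2=\pi-\frac p{1-p}\,\delta,\quad
\mu_u=\nu_uW^*W^{-1}.
\]
These are positive distributions with the required averages, and
$\mu_1W\ne\nu_1W$ by (\ref{claim}). For any channel $V$ and any
distributions $v_u$ with $\sum_up_uv_u=\pi=\pi V$,
\[
\sum_up_uI(v_u,V)=I(\pi,V)-\sum_up_uD(v_uV\|\pi).
\]
Also $I(\pi,W)=I(\pi,W^*)$. This gives the equality in (\ref{gap}). It
also shows that the first sum in (\ref{gap}) exceeds the second by
$p\,(F(\delta W^*)-F(\delta W))+O(p^2)$, which is positive for small
$p$. Finally $I_0>0$, because the rows of $W$ are distinct.
\end{proof}

To obtain a loss of the right order, we must consider noise that is
slightly stronger than typical. For a distribution $P$ of a pair
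$(U,X)$ in $\{1,2\}\times\cX$ and a conditional distribution
$V(b|u,a)$ of $Y$, write
\[
D_P(V)=\sum_{u,a}P(u,a)\,D\big(V(\cdot|u,a)\,\|\,W(\cdot|a)\big),
\qquad I_P(V)=I(X;Y|U).
\]

\begin{lemma}\label{tilt}
For $r$ near $0$ there is a positive distribution $\tau_r$ of
$(U,X,Y,X')$ on $\{1,2\}\times\cX^3$, depending smoothly on $r$, with
the following properties. Let $P_r$ be its marginal on $(U,X)$ and
$T_r$ its conditional distribution of $Y$ given $(U,X)$. Put
$D(r)=D_{P_r}(T_r)$, $I_1(r)=I(X;Y|U)$ and $I_2(r)=I(X';Y|U)$.
\begin{enumerate}
\item[(a)] The pairs $(X,Y)$ and $(Y,X')$ have the same distribution,
  and $X$ and $X'$ are independent given $(U,Y)$.
\item[(b)] At $r=0$, the distributions of $(U,X,Y)$ and $(U,X',Y)$ are
  $p_u\mu_u(a)W(b|a)$ and $p_u\nu_u(a)W^*(b|a)$.
\item[(c)] For $r\ge0$ and every $V$, we have
  $D_{P_r}(V)+rI_{P_r}(V)\ge D(r)+rI_1(r)$.
\item[(d)] $D(r)=O(r^2)$ and $I_2(r)-I_1(r)=O(r^2)$.
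\end{enumerate}
\end{lemma}

\begin{proof}
We use the tilted channels of the theory of error exponents
\cite[Chapter 10]{CK}. For small $r$ and small $\xi\in\cH$ put
\[
Q_u=\mu_uW+\xi,\qquad
T_u(b|a)=\frac{W(b|a)^{1/(1+r)}\,Q_u(b)^{r/(1+r)}}{Z_u(a)},\qquad
m_u=Q_uT_u^{-1},
\]
where $Z_u(a)$ makes $T_u$ stochastic. Consider the equation
$\sum_up_um_u-\pi-\xi=0$ in $\cH$. At $r=0$ it reads
$\xi W^{-1}-\xi=0$. The map $\xi\mapsto\xi W^{-1}-\xi$ is invertible
on $\cH$, since the only vectors fixed by $W$ are the multiples of
$\pi$. So the implicit function theorem gives a smooth solution
$\xi=\xi(r)$ with $\xi(0)=0$. With this choice, both marginals of
\[
J_r(a,b)=\sum_up_um_u(a)T_u(b|a)
\]
equal $\pi+\xi$, and $J_0(a,b)=\pi(a)W(b|a)$. Now put
\[
B_u(b,a')=\nu_u(a')W^*(b|a')+J_r(b,a')-J_0(b,a').
\]
Then $\sum_{a'}B_u(b,a')=Q_u(b)$. Also $\sum_up_uB_u=J_r$, because
$\pi(a')W^*(b|a')=J_0(b,a')$. Hence
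\[
\tau_r(u,a,b,a')=p_u\,m_u(a)\,T_u(b|a)\,B_u(b,a')/Q_u(b)
\]
is a positive distribution for small $r$, and it satisfies (a) and
(b).

The function in (c) is convex in $V$. At $V=T_r$, its partial
derivative with respect to $V(b|u,a)$ is
\[
P_r(u,a)\Big(1+\log\frac{T_u(b|a)}{W(b|a)}
+r\log\frac{T_u(b|a)}{Q_u(b)}\Big)
=P_r(u,a)\big(1-(1+r)\log Z_u(a)\big).
\]
This does not depend on $b$, so $T_r$ is a minimizer, which proves
(c).

By (a), the variables $X$, $Y$ and $X'$ have the same distribution and
$H(Y|X)=H(Y|X')$. Therefore $I_2-I_1=I(U;Y|X')-I(U;Y|X)$. These last
two quantities, like $D(r)$, are smooth and nonnegative on both sides
of $r=0$, and they vanish at $0$ by (b). So all three are $O(r^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower-thm}]
Let $0\le r\le r_0$ and $n\ge n_0$, where $r_0\le1$ is small and $n_0$
is large, both depending only on $W$. We write $a\lesssim b$ if
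$a\le n^kb$ for a constant $k$ depending only on $W$, and $a\approx b$
if $a\lesssim b\lesssim a$.

We use the following facts from the method of types
\cite[Chapter 2]{CK}. The number of types is $\lesssim1$. Given a
tuple of words, the number of ways to add one more word so as to reach
a prescribed attainable type is $\approx e^{nH}$, where $H$ is the
conditional entropy of the new variable. If $(u,x)$ has type $P$ and
$x$ is sent, the output has a prescribed attainable conditional type
$V$ with probability $\approx e^{-nD_P(V)}$. Finally, changing a
distribution by $O(1/n)$ changes entropies by $O((\log n)/n)$. The
same is true of $D_P(V)$, since $W$ is positive. Such changes are
absorbed by $\approx$.

\textbf{Choosing a type:} Regard $(u,a,b,a')$ as an edge from $(a,b)$
to $(b,a')$. By Lemma~\ref{tilt}(a), $n\tau_r$ is a circulation. So it
is a nonnegative combination of at most $2q^3$ directed cycles, each
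of length at most $q^2$. Round the coefficients down, and put the
missing mass on a loop $(1,a,a,a)$. After division by $n$, this gives
a type $\tau$ within $O(1/n)$ of $\tau_r$, under which $(X,Y)$ and
$(Y,X')$ still have exactly the same distribution.

\textbf{Choosing a random code:} Let $u\in\{1,2\}^n$ be a uniformly
random word of type $\tau_U$. Let $\mathcal A_1$ be the set of words
$x$ such that $(u,x)$ has type $\tau_{UX}$, and let $\mathcal A_2$ be
the set of words $x'$ such that $(u,x')$ has type $\tau_{UX'}$. These
sets are disjoint, by the last claim of Lemma~\ref{clouds}. Writing
$I_i=I_i(r)$, put
\[
M_1=\big\lceil e^{n(I_1-r^2)}\big\rceil,\qquad
M_2=\big\lceil e^{n\max\{I_1,I_2\}}\big\rceil .
\]
At $r=0$ we have $I_1=I_2=I_0$. Since $\tau_0$ is positive, $I_0$ is
less than both $H(X|U)$ and $H(X'|U)$. So
$e^{nI_0/2}\le M_i\le|\mathcal A_i|$. Given $u$, choose
$C_i\subseteq\mathcal A_i$ of size $M_i$ uniformly and independently,
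and let $C=C_1\cup C_2$. Put
\[
\beta=\frac{M_1}{M_1+M_2},\qquad\Delta(r)=(I_2-I_1)^++r^2+D(r).
\]
Then $\beta e^{-nD(r)}\approx e^{-n\Delta(r)}$. The function $\Delta$
is continuous, and by Lemma~\ref{tilt}(d) there is a constant $K_2$
with
\begin{equation}\label{Delta}
r^2\le\Delta(r)+r^3\le K_2r^2 .
\end{equation}

\textbf{Bounding the ML error:} It is enough to analyze any one
decoder. We use one that first decides which part of the code was
used, and then decodes within that part.

For small $r$ and large $n$, the expected type of $(u,y)$ is close to
$p_i(\mu_iW)(b)$ when a word of $C_1$ is sent, and close to
$p_i(\nu_iW)(b)$ when a word of $C_2$ is sent. These two distributions
of $(i,b)$ differ, by Lemma~\ref{clouds}. The decoder chooses the one
nearer to the type of $(u,y)$. By Hoeffding's inequality, it errs with
probability $\lesssim e^{-c_2n}$ for a constant $c_2>0$.

Within the chosen part, the decoder maximizes the empirical mutual
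information between the codeword and $y$, conditional on $u$. The
analysis is that of \cite[Chapter 10]{CK}. Let the part be $C_i$, and
let $P$ be the type of $(u,x)$ for $x\in\mathcal A_i$. If the output
has conditional type $V$, then a fraction $\lesssim e^{-nI_P(V)}$ of
the words of $\mathcal A_i$ score at least as well as the word sent.
Each of the others lies in $C_i$ with conditional probability at most
$M_i/|\mathcal A_i|$. So the expected error probability within $C_i$
is $\lesssim e^{-nE_i}$, where
\[
E_i=\min_V\Big\{D_P(V)+\big(I_P(V)-\tfrac1n\log M_i\big)^+\Big\}.
\]

As $r\to0$ and $n\to\infty$, the number $E_2$ tends to the same
minimum with $P$ replaced by the distribution $p_i\nu_i(a)$ and with
rate $I_0$. That minimum is positive. Indeed, its first term vanishes
only for $V=W$, and then its second term is positive by (\ref{gap}).
Decreasing $c_2$ if necessary, we may assume $E_2\ge c_2$.

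For $C_1$, the inequality $t^+\ge rt$ and Lemma~\ref{tilt}(c) give
$e^{-nE_1}\lesssim e^{-n(D(r)+r^3)}$. A word of $C_1$ is sent with
probability $\beta$. Taking $r_0$ so small that $K_2r_0^2\le c_2$, we
conclude that
\begin{equation}\label{EML}
\E\,\PML(C)\lesssim\beta e^{-n(D(r)+r^3)}+e^{-c_2n}
\lesssim e^{-n(\Delta(r)+r^3)} .
\end{equation}

\textbf{Bounding the NN error:} Consider the pairs $(x,y)$ such that
$x\in C_1$ and $(u,x,y)$ has type $\tau_{UXY}$. They are all equally
likely to occur, and their total probability is
$\approx\beta e^{-nD(r)}$. Let $\zeta$ be the fraction of these pairs
for which some $x'\in C_2$ has $d(x',y)\le d(x,y)$. On each such pair
NN decoding fails with probability at least $\frac12$. So
\begin{equation}\label{ENN}
P_d(C)\gtrsim\zeta\,e^{-n\Delta(r)} .
\end{equation}

To estimate $\E\zeta$, choose the code and then one of the pairs at
random. The triple $(u,x,y)$ is uniform among those of type
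$\tau_{UXY}$. Given this triple, $C_2$ is a uniformly random subset of
$\mathcal A_2$ of size $M_2$. Let $\mathcal B\subseteq\mathcal A_2$ be
the set of words $x'$ for which $(u,x,y,x')$ has type $\tau$. By
Lemma~\ref{tilt}(a), $I(X';X,Y|U)=I_2$ under $\tau_r$. Hence
$|\mathcal B|/|\mathcal A_2|\approx e^{-nI_2}$, and
\[
\Pr(C_2\cap\mathcal B\ne\emptyset\,|\,u,x,y)\ge
1-\big(1-|\mathcal B|/|\mathcal A_2|\big)^{M_2}\gtrsim1 .
\]
This probability does not depend on $(u,x,y)$. On the event that
$C_2\cap\mathcal B$ is nonempty, choose $x'$ uniformly from it. By
symmetry $x'$ is uniform in $\mathcal B$. So, conditionally on that
event, $(x,y,x')$ is uniform among the triples of type $\tau_{XYX'}$.
Lemma~\ref{cycle} now gives $\E\zeta\gtrsim1$.

\textbf{Fixing the code:} Since $0\le\zeta\le1$, we have
$\zeta\ge\frac12\E\zeta$ with probability at least $\frac12\E\zeta$.
By Markov's inequality, $\PML(C)$ exceeds $4\,\E\PML(C)/\E\zeta$ with
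probability at most $\frac14\E\zeta$. In view of (\ref{EML}) and
(\ref{ENN}), there is therefore a code with
\[
\PML(C)\le n^{K_3}e^{-n(\Delta(r)+r^3)}\qquad\text{and}\qquad
P_d(C)\ge n^{-K_3}e^{-n\Delta(r)},
\]
where $K_3$ depends only on $W$. Let $0\le\lambda\le r_0^2n/2$. By
(\ref{Delta}) and continuity, for large $n$ we can choose
$r\in[0,r_0]$ with $n(\Delta(r)+r^3)=\lambda+K_3\log n$. Then
\[
\PML(C)\le e^{-\lambda}\qquad\text{and}\qquad
P_d(C)\ge n^{-2K_3}e^{-\lambda+nr^3}.
\]
Finally, (\ref{Delta}) gives $nr^3\ge(\lambda/K_2)^{3/2}/\sqrt n$.
\end{proof}

Theorems~\ref{upper-thm} and~\ref{lower-thm} together prove
(\ref{law}). Taking $\lambda=nE$ and $\lambda=n^\alpha$ gives the two
consequences stated in the introduction.

\begin{corollary}\label{cor}
Let $W$ be positive, reasonable, nonsingular and not reversible.
\begin{enumerate}
\item There are $c,K>0$ such that, for each $0<E\le c$, as
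  $n\to\infty$,
\[
E-KE^{3/2}-o(1)\le-\tfrac1n\log\cN_n(e^{-nE})\le E-cE^{3/2}+o(1).
\]
\item Let $\epsilon_n=\exp(-n^\alpha)$. If $0<\alpha<\frac13$, then
  $\cN_n(\epsilon_n)\le(1+o(1))\epsilon_n$. If $\frac13<\alpha<1$,
  then $\cN_n(\epsilon_n)/\epsilon_n\to\infty$.
\end{enumerate}
\end{corollary}

In particular, for a positive, reasonable and nonsingular channel,
matching error exponents is no easier than matching decisions. If some
sequence of metrics satisfies $P_d(C)\le e^{o(n)}\PML(C)$ uniformly
over all codes, then the channel is reversible. By
Proposition~\ref{rival}, it then has an exactly matched metric at
every length.

\section{Channels with memory}\label{memory}

The proof of Theorem~\ref{upper-thm} tolerates some memory. Let
$(\sigma_j)$ be a stationary Markov chain on a finite set of states,
with positive transition probabilities, and independent of the input.
Let $W_s$ be a channel on $\cX$ for each state $s$. The associated
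\emph{Markov-modulated channel} is
\[
W(y|x)=\E\prod_jW_{\sigma_j}(y_j|x_j),
\]
and the receiver does not see the states. The Gilbert--Elliott model
of burst noise is the standard example. We write
$\overline W=\E\,W_{\sigma_1}$.

\begin{theorem}\label{memory-thm}
Suppose that the channels $W_s$ are positive and reasonable and have
the same stationary distribution $\pi$, and that $\overline W$ is not
reversible. Then there are metrics $d_n$ for which the conclusion of
Theorem~\ref{upper-thm} holds on the Markov-modulated channel.
\end{theorem}

The condition on $\pi$ is automatic when $\cX$ is a group and the
noise is additive in every state.

\begin{proof}
Let $w$ be the smallest entry of the matrices $W_s$. Choose the letter
$o$ for the channel $\overline W$, which is positive and reasonable,
and define $G$ and $d_n$ as in Section~\ref{defs}. The channel $W$ is
reasonable on words, and
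\[
W^*(y|x):=\frac{\pi(y)W(x|y)}{\pi(x)}=\E\prod_jW^*_{\sigma_j}(y_j|x_j)
\]
is again a channel. So the second claim of Proposition~\ref{rival}
still holds.

We erase blocks in place of single coordinates. Fix a large constant
$\ell$. We may assume $n\ge\ell$, since for bounded $n$ the conclusion
is trivial once $K$ is large. Split the coordinates into intervals
$B_1,\dots,B_m$ with lengths between $\ell$ and $2\ell$. Let $R$
contain each index $i\le m$ independently with probability $\kappa$,
and let $S$ be the union of the remaining blocks. Let $\widetilde Y$
have the letter $o$ throughout the erased blocks.

Given $X$ and the states, the blocks of $Y$ are independent. So
Lemma~\ref{change} holds with $w^{2\ell}$ in place of $w$, by the same
proof with the states included in the conditioning. Hence so does
Lemma~\ref{list}. Conditioning on the states also gives
$\Pr(Y\notin G)\le e^{-w^2n/2}$. It remains to prove
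Lemma~\ref{erase}, and for this it is enough to recover (\ref{EZ}) and
(\ref{drift}).

For all $k\ge1$, the $k$-step transition probabilities of the chain
are within a fixed factor of the stationary probabilities. So there is
a constant $\Gamma$ such that, for an interval $B$ and a set $J$
disjoint from it, the joint law of the states on $J\cup B$ is within a
factor $e^{\Gamma}$ of the product of their laws on $J$ and on $B$.
Consequently
\begin{equation}\label{mix}
e^{-\Gamma}\le\frac{W(y_{J\cup B}|x)}{W(y_J|x)\,W(y_B|x)}\le
e^{\Gamma},
\end{equation}
and the same holds for $W^*$. For a set $J$ of coordinates put
$L_J=\log\big(W^*(y_J|x')/W(y_J|x)\big)$, and write $L$ when $J$ is
the set of all coordinates. Let
\[
h_i=-\log\sum_{y_{B_i}}\sqrt{W(y_{B_i}|x)\,W^*(y_{B_i}|x')},\qquad
g_i=h_i-\tfrac12L_{B_i}-3\Gamma,
\]
\[
Z=\one[X\in\Psi]\sum_{x'\in C}\exp\Big(L_S+\sum_{i\in R}
\big(\tfrac12L_{B_i}+h_i-\Gamma\big)\Big).
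\]
By (\ref{mix}), the law of the erased blocks given $R$, $X$ and $Y_S$
is at most $e^{\Gamma|R|}$ times the product of their laws given $X$.
This gives $\E Z\le N$, as in (\ref{EZ}). Also by (\ref{mix}),
\[
L_S\ge L-\sum_{i\in R}(L_{B_i}+2\Gamma)\qquad\text{and}\qquad
\sum_iL_{B_i}\le L+2\Gamma m .
\]
So the term of $Z$ that belongs to a rival $x'$ is at least
$\one[x\in\Psi]\exp(L+\sum_{i\in R}g_i)$, and
$\sum_ig_i\ge\sum_ih_i-4\Gamma m-L/2$. The $g_i$ are bounded. Thus
(\ref{drift}) holds with $\gamma=1/(2\ell)$, provided that
\begin{equation}\label{need}
\sum_ih_i\ge(4\Gamma+1)m\qquad\text{for all $x$ and all }x'\in G .
\end{equation}

Call a block \emph{rich} if $x'_j=o$ for at least a fraction $w/4$ of
its coordinates. Since $x'\in G$, the rich blocks contain at least
$wn/4$ coordinates, so there are at least $wm/8$ of them. By
(\ref{sep}) for $\overline W$, each letter $a$ has a letter $b(a)$
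with $\overline W^{\,*}(b(a)|o)>\overline W(b(a)|a)$.

In a rich block, consider the $k\ge w\ell/4$ coordinates with
$x'_j=o$, and count those with $y_j=b(x_j)$. The means of this count
under $W(\cdot|x)$ and under $W^*(\cdot|x')$ differ by at least a
constant times $k$. Both variances are $O(k)$, because correlations in
the chain decay geometrically. These constants do not depend on
$\ell$. By Chebyshev's inequality, some event has probability $O(1/k)$
under the first law and $1-O(1/k)$ under the second. Applying the
Cauchy--Schwarz inequality on this event and on its complement gives
$e^{-h_i}=O(\ell^{-1/2})$. For large $\ell$, every rich block
therefore has $h_i\ge8(4\Gamma+1)/w$, and (\ref{need}) follows.
\end{proof}

Several questions remain. Our lower bound uses the inverse of $W$, and
we do not know the order of the loss for singular channels, or for
channels with memory. Among channels with zero entries, the
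$Z$-channel has a matched metric \cite{FW}, while the channel of
Example~\ref{zeros} admits no useful guarantee at all; we do not know
where the boundary lies. For the channels of Corollary~\ref{cor}, we
conjecture that the loss in the exponent is asymptotic to a constant
times $E^{3/2}$ as $E\to0$.

\end{document}
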